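\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title{Covering compact metric spaces with prescribed ball volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{abstract}
Rolfes and Vallentin bounded the covering number of a compact metric
space in terms of its ball volumes, assumed independent of the center.
For every convex volume function, and every radius at which balls have
measure at most $1/2$, we construct a homogeneous space with exactly
these volumes which attains their bound up to an absolute factor. For
the Euclidean volumes $s^n$ and radius at most $1/2$, the largest
possible covering density is $n\ln n+n\ln\ln n+n+o(n)$, so all three
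terms of their estimate are sharp. Our spaces are Cantor groups, with a
metric depending on the radius. No normed space is as hard to cover:
there the third term can be lowered to $n/2$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a compact metric space $(X,d)$ with a Borel probability measure
$\omega$. We write $B(x,s)$ for its closed balls and $\cN(X,r)$ for the
least number of balls of radius $r$ whose union is $X$. A \emph{volume
function} is a continuous increasing bijection $v\colon[0,D]\to[0,1]$.
The space $X$ \emph{has volume function} $v$ if
\[
\omega(B(x,s))=v(s)\quad\text{for all }x\in X\text{ and }0\le s\le D.
\]
Its \emph{covering density} at radius $r$ is then $v(r)\cN(X,r)$. By
analyzing a greedy algorithm, Rolfes and Vallentin
\cite[Theorem 1.1]{RV} proved that every such space satisfies
\begin{equation}\label{eq:RV}
\frac1{v(r)}\le\cN(X,r)\le\cU(v,r):=\inf_{0<\varepsilon<r/2}
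\frac1{v(r-\varepsilon)}
\left(\ln\frac{v(r-\varepsilon)}{v(\varepsilon)}+1\right).
\end{equation}
For the sphere $S^n$ and for $\R^n$ they deduced the density bound
\begin{equation}\label{eq:three}
n\ln n+n\ln\ln n+n+o(n).
\end{equation}

The only input of \eqref{eq:RV} is the function $v$. In this paper we
ask whether the same input can give a better bound: we prescribe $v$ at
all radii and look for the space which is hardest to cover. Our examples
live on the Cantor group $G=\F_2^{\mathbb N}$ with its Haar measure. An
\emph{invariant metric} is a translation invariant metric which induces
the product topology.

\begin{theorem}\label{thm:all}
Let $v$ be a convex volume function and let $0<v(r)\le1/2$. There is an
invariant metric on $G$ with volume function $v$ for which
\[
\cN(G,r)\ge\frac1{192}\,\cU(v,r).
\]
\end{theorem}

When $v$ behaves like a volume function of high dimension $n$, the loss
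drops from a constant factor to an additive $o(n)$ in the density.

\begin{theorem}\label{thm:sharp}
For every $C\ge1$ there are $A$ and $n_0$ such that the following holds
for $n\ge n_0$. Let $v$ be a convex volume function, let $r,\lambda>0$
and $\kappa\in[1/C,C]$, and put $\zeta=(\ln n)^2/\lambda$. Suppose that
\begin{enumerate}
\item[(a)] $[r-\zeta,r+\zeta]\subseteq(0,D)$, and on this interval $v$
is continuously differentiable with
$|v'(s)/(\lambda v(s))-1|\le C/\ln n$,
\item[(b)] for $0<s\le\zeta$ the ratio $v(s)/v(r)$ is within a factor
$C$ of $(\lambda s/(\kappa n))^n$.
\end{enumerate}
Put $\Theta=n\ln n+n\ln\ln n+(1+\ln\kappa)n$. Then there is an invariant
metric on $G$ with volume function $v$ for which
\[
\Theta-\frac{An}{\sqrt{\ln n}}\le v(r)\,\cN(G,r)\le v(r)\,\cU(v,r)
\le\Theta+\frac{An}{\sqrt{\ln n}}.
\]
\end{theorem}

The proofs are in Sections~\ref{sec:all} and~\ref{sec:sharp}. In
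Section~\ref{sec:app} we apply Theorem~\ref{thm:sharp} to the volumes of
spherical caps of fixed radius $r<\pi/2$, where $\kappa=\cos r$, and to
those of Euclidean balls, where $\kappa=1$. In particular, no term of
\eqref{eq:three} can be improved from the Euclidean ball volumes and
homogeneity alone. Rolfes and Vallentin suggested the computational
hardness of \textsc{set cover} as a barrier to better covering bounds.
For the class of spaces in their theorem, our examples give an
unconditional barrier.

It is classical that the logarithm in the greedy bound is needed for
finite set systems, even for translates of one set in a group; see
Newman \cite{Newman}, Alon \cite{Alon}, and Bollob\'as, Janson and
Riordan \cite{BJR}. These random examples have a single scale and do not
address prescribed ball volumes. The closest geometric results are
recent. Li and Liu \cite{LL} found centrally symmetric convex bodies of
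lattice covering density at least $cn\ln n$, with an absolute constant
$c>0$, and the preprint \cite{OAI} obtains this order for arbitrary
translates. This gives the order of magnitude for the volumes $s^n$.
Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} showed that \emph{random}
translates of a cube need density $(1+o(1))n\ln n$. Our lower bounds
hold for all coverings, treat every convex volume function, and for
$s^n$ identify the first three terms.

Our spaces are totally disconnected and their metrics depend on $r$.
They give no lower bound for the round sphere, where Dumer \cite{Dumer}
obtained density $(1/2+o(1))n\ln n$. Leaving the class of normed spaces
is, however, necessary for attaining \eqref{eq:three}. In
Theorem~\ref{thm:norm} we show that every centrally symmetric convex
body in $\R^n$ has translative covering density at most
\[
n\ln n+n\ln\ln n+\tfrac12n+o(n).
\]
The best earlier bound known to us for these bodies is
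\eqref{eq:three}, due to G.~Fejes T\'oth \cite{FT}, who refined the
estimate of Rogers \cite{Rogers}.

\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}

We begin with notation for both constructions. Let $G_m$ be the subgroup
of sequences whose first $m$ digits vanish. Its cosets are the
\emph{$m$-cells}. The map
\[
|x|=\sum_{i\ge1}x_i2^{-i}
\]
satisfies $|x+y|\le|x|+|y|$ and sends $\omega$ to Lebesgue measure on
$[0,1]$. It maps each $m$-cell onto a dyadic interval, and this orders
the $m$-cells.

Put $p=v(r)$ and $\varphi=v^{-1}$, with $\varphi(t)=D$ for $t>1$. The
function $\varphi$ is concave, nondecreasing and subadditive. A
\emph{rearrangement} is a bijection $T$ of $G$ with $T(0)=0$ which, for
some $m$, permutes the $m$-cells and keeps all later digits. Set
\[
\tau(x)=|Tx|,\qquad\|x\|=\varphi(\tau(x)),\qquad d(x,y)=\|x+y\|.
\]
A \emph{triangle} consists of three \emph{sides} $x,y,z\in G$ with
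$x+y+z=0$. It is \emph{valid} if each of $\|x\|,\|y\|,\|z\|$ is at most
the sum of the other two. This holds if the values of $\tau$ have the
same property, and in particular if $Tx+Ty+Tz=0$.

If all triangles are valid, then $d$ is a continuous metric on the
compact group $G$, so it is an invariant metric. Since $T$ preserves
$\omega$, its volume function is exactly $v$, and
$B(0,r)=\{x:\tau(x)\le p\}$.

The proof consists of three lemmas. The first is the standard random
construction of a set which covers badly (compare \cite{Newman,BJR}),
stated for its complement. Here and in Section~\ref{sec:sharp} we use
the following observation: if $Y$ is a set of at most $u$ elements of an
abelian group, then among any $M$ elements $x$ one can greedily select
at least $M/u^2$ for which the sets $x+Y$ are pairwise disjoint.

\begin{lemma}\label{lem:W}
For every integer $u\ge2$ there is a set $W\subseteq\F_2^{8u}$ of
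density at most $1/8$ such that any $u$ translates of $W$ have a common
point.
\end{lemma}

\begin{proof}
Include each point independently with probability $1/16$. The density
exceeds $1/8$ with probability at most $1/2$. By the observation, $u$
given translates have no common point with probability at most
\[
\exp(-16^{-u}2^{8u}/u^2)\le e^{-16u^2}.
\]
There are $2^{8u^2}$ choices of translates, and
$2^{8u^2}e^{-16u^2}<1/2$.
\end{proof}

Write $U=\cU(v,r)$. If $Up<192$, the identity rearrangement and the
lower bound in \eqref{eq:RV} prove the theorem. Otherwise choose the
integer $k$ so that $h=2^{-k-2}$ satisfies $24\le Uh<48$. Then $h<p/4$
and $k\ge2$. For $0\le i<k$ put
\[
a_i=2^ih,\qquad S_i=G_{k-i-1}\setminus G_{k-i}.
\]
Both $S_i$ and $G_{k-i}$ have measure $4a_i$.

Starting after digit $k+2$, mark consecutive blocks of digits, numbered
$0,\dots,k-1$, where block $i$ has length $2^{i+4}$. It ends at a digit
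$m_i\le k+2+2^{i+5}$. Let $W_i$ be given by Lemma~\ref{lem:W} with
$u=2^{i+1}$, and let
\[
R=\bigcup_{i=0}^{k-1}\{x\in S_i:\text{block $i$ of $x$ lies in }W_i\}.
\]
This set occupies at most $1/8$ of every $(k+2)$-cell. Let $P$ be the
shortest initial union of $(k+2)$-cells with $\omega(P\setminus R)>p$.
Then
\[
G_k\subseteq P\setminus R,\qquad\omega(P\setminus R)\le p+h,\qquad
\omega(P\cap R)\le(p+h)/7.
\]
Let $T$ reorder the $m_{k-1}$-cells of $P$ by putting those in
$P\setminus R$ first and those in $P\cap R$ last, keeping the order
within each class. It is the identity on $G_k$ and outside $P$, and
$\tau>p$ everywhere on $R$.

The second lemma says that this rearrangement defines a metric.

\begin{lemma}\label{lem:metric1}
All triangles are valid.
\end{lemma}

\begin{proof}
Letting $\varepsilon\to r/2$ in \eqref{eq:RV} gives $v(r/2)\le1/U<h$, so
\begin{equation}\label{eq:half}
\varphi(h)+\varphi(h)>\varphi(p).
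\end{equation}
We also have
\begin{equation}\label{eq:key}
\varphi(a_i)+\varphi(2^{-m_i})\ge\varphi(p).
\end{equation}
This is clear if $a_i\ge p$. Otherwise $\varepsilon=r-\varphi(a_i)$ lies
in $(0,r/2)$, and the definition of $U$ yields
\[
v(\varepsilon)\le a_ie^{1-Ua_i}\le2^ih\,e^{1-24\cdot2^i}
\le h\,2^{-32\cdot2^i}\le2^{-m_i},
\]
which is \eqref{eq:key}. Finally, if
$\varphi(a)+\varphi(b)\ge\varphi(c)$, then
\begin{equation}\label{eq:shift}
\varphi(a+s)+\varphi(b+t)\ge\varphi(c+s+t)\qquad(s,t\ge0).
\end{equation}
Indeed, it suffices to increase one argument at a time. For $t=0$ use
concavity if $a\le c$ and monotonicity if $a>c$.

Now take a triangle with sides $w,w',w''$, where $\tau(w)$ is largest.

\smallskip
\emph{Case 1: $w\notin P$.} If one of $w',w''$ lies in $G_{k+2}$, the
other lies in the $(k+2)$-cell of $w$, and $T$ fixes all three sides.
Otherwise $\tau(w'),\tau(w'')\ge h$. Since
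$\tau(x)\ge|x|-\omega(P\cap R)$ for all $x$, and $2(p+h)/7\le p-2h$, we
get
\[
\tau(w)=|w|\le|w'|+|w''|\le p+(\tau(w')-h)+(\tau(w'')-h).
\]
The triangle is valid by \eqref{eq:half} and \eqref{eq:shift}.

\smallskip
\emph{Case 2: $w\in P$.} Triangles inside $G_k$ are fixed by $T$. Any
other triangle has two sides $y,z$ in a common $S_i$ and its third side
$x$ in $G_{k-i}$.

If $x\in G_{m_i}$, then $y$ and $z$ lie in one $m_i$-cell, on which
$\tau-|\cdot|$ is constant. Hence
$|\tau(y)-\tau(z)|\le|x|=\tau(x)\le\min\{\tau(y),\tau(z)\}$, as
required.

If $x\notin G_{m_i}$, then $\tau(x)\ge2^{-m_i}$. The cells of
$G_{k-i}\setminus R$ still precede $y$ and $z$ after the reordering, so
$\tau(y),\tau(z)\ge3a_i\ge2^{-m_i}$. On the other hand
$w\in P\cap G_{k-i-1}$, and therefore
\[
\tau(w)\le\omega(P\setminus R)+\omega(R\cap G_{k-i-1})\le p+2a_i.
\]
By \eqref{eq:key} and \eqref{eq:shift},
\[
\|w'\|+\|w''\|\ge\varphi(3a_i)+\varphi(2^{-m_i})\ge\varphi(p+2a_i)
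\ge\|w\|.\qedhere
\]
\end{proof}

Since $2^k=1/(4h)>U/192$, the third lemma completes the proof.

\begin{lemma}
We have $\cN(G,r)\ge2^k$.
\end{lemma}

\begin{proof}
Let $Y$ consist of fewer than $2^k$ centers. Choose the first $k$ digits
of a point $x$ successively, always entering a half of the current cell
which contains at most half of its centers. Then no $y\in Y$ has
$x+y\in G_k$, and fewer than $2^{i+1}$ have $x+y\in S_i$. By
Lemma~\ref{lem:W} we can choose block $i$ of $x$ so that $x+y\in R$ for
all the latter centers. The blocks are disjoint, so this can be done for
every $i$. Then $d(x,y)>r$ for all $y\in Y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We now shuffle the cells near the boundary of the ball at random, on
finer and finer scales. The boundary then resembles a random set of
codimension one in a space of dimension $n$, and $n$ translates of it
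can still meet. This is modeled on the intersection properties of
fractal percolation \cite{Hawkes,Peres}. As a guide, for $v(s)=s^n$ a
family of density $\theta$ should leave about
$e^{-\theta}(n\theta)^n/n!$ such meeting points uncovered per ball, and
this number is large until $\theta\approx n\ln\theta+n$. We have to make
this work for all choices of centers at once.

The construction depends on the following data:
\begin{itemize}
\item integers $0\le m_0\le m_1\le\dots\le m_J$ and
$N=u_0\ge u_1\ge\dots\ge u_J\ge1$;
\item a power of two $q$ with
$\max\{8,2N,J,m_J-m_0\}\le q\le2^{m_1-m_0}$;
\item intervals $I_0\supseteq\dots\supseteq I_J$, where
$I_j=[\alpha_j,\beta_j]$ has length $\ell_j>0$ and its endpoints are
multiples of $\eta=2^{-m_0}/q$.
\end{itemize}
We require that $I_0=[\eta,2^{-m_0}]$, that $\alpha_J>p$, and that
$\beta_j<\beta_{j-1}$ whenever $u_j<u_{j-1}$.

For multiples $\alpha,\beta$ of $\eta$, let $G[\alpha,\beta]$ be the
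union of the cells of measure $\eta$ whose dyadic intervals lie in
$[\alpha,\beta]$. Put $F_j=G[\alpha_j,\beta_j]$. The sets $H=G_{m_0}$
and $Z=G[0,\eta]$ are subgroups, and $F_0=H\setminus Z$. Let $\sigma_j$
permute the $m_j$-cells in $F_{j-1}$, keeping later digits, and fix all
other points. Set
\[
T_0=\mathrm{id},\qquad T_j=\sigma_j\circ T_{j-1},\qquad T=T_J,\qquad
\Delta_j=\varphi(\beta_j)-\varphi(\alpha_j).
\]

Again there are three lemmas. The first tells us when $T$ defines a
metric.

\begin{lemma}\label{lem:metric2}
If $2\Delta_0\le\varphi(\eta)$ and $\Delta_{j-1}\le\varphi(2^{-m_j})$
for $1\le j\le J$, then all triangles are valid, whatever the
permutations $\sigma_j$ are.
\end{lemma}

\begin{proof}
Triangles without a side in $F_0$ are fixed by $T$. As $H$ and $Z$ are
subgroups, three cases remain.

If all sides lie in $F_0$, their lengths lie between $\varphi(\eta)$ and
$\frac32\varphi(\eta)$, which suffices.

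Let $x\in F_0$ and $y,z\notin H$. Then $x$ is a shortest side, and
$|y|,|z|$ differ by at most $\beta_0$. Beyond $\beta_0$ the slope of
$\varphi$ is at most $\Delta_0/\ell_0\le2\Delta_0/\beta_0$. So $\|y\|$
and $\|z\|$ differ by at most $2\Delta_0\le\|x\|$.

Let $x\in Z$ and $y,z\in F_0$. Again $x$ is a shortest side. Take the
largest $j\le J$ with $x\in G_{m_j}$. Then $T_jy+T_jz=x=Tx$, and either
both or none of $T_jy,T_jz$ lie in $F_j$. If $j=J$, or if none does, the
two points are not moved again, so $Tx+Ty+Tz=0$. Otherwise they stay in
$F_j$, and $\|y\|$ and $\|z\|$ differ by at most
$\Delta_j\le\varphi(2^{-m_{j+1}})\le\|x\|$.
\end{proof}

Centers which share a cell see the same random choices. The second lemma
shows that this costs only a polynomial factor. Terms of the form
$0\cdot\ln(\cdots)$ are read as~$0$.

\begin{lemma}\label{lem:groups}
Let $1\le u'\le u\le N$ be integers. Let $a>0$ and $b\ge0$ satisfy
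$a+b\le1$, with $b\ge1/q$ if $u'<u$. Put
\[
c=u'\ln\frac{u'}{ua}+(u-u')\ln\frac{u-u'}{ub}.
\]
Split at most $u$ indices into groups. Independently, each group is
\emph{kept} with probability $a$, \emph{released} with probability $b$,
and \emph{lost} otherwise. Then $c\ge0$, and with probability at least
$2q^{-5}e^{-c}$ no group is lost and at most $u'$ indices are kept.
\end{lemma}

\begin{proof}
Jensen's inequality gives $c\ge0$. Let $k\le u$ be the number of groups;
we may assume $k\ge1$. If $u'=u$, the probability is at least
$a^k\ge e^{-c}$. Otherwise put $t=u'/u$ and $k'=\lfloor tk\rfloor$. The
binomial distribution with parameters $k,t$ has a mode at $k'$ or
$k'+1$, and its mass at $k'+1$ is at most $1/(1-t)$ times its mass at
$k'$. So the latter mass is at least $(1-t)/(k+1)$, and
\[
\begin{split}
\binom k{k'}a^{k'}b^{k-k'}
&=\binom k{k'}t^{k'}(1-t)^{k-k'}e^{-ck/u}
\left(\frac{tb}{(1-t)a}\right)^{tk-k'}\\
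&\ge\frac{t(1-t)b}{k+1}\,e^{-c}.
\end{split}
\]
This is the probability that exactly $k'$ groups are kept and the rest
are released. Given that event, the number of kept indices has mean at
most $uk'/k\le u'$. By Markov's inequality it is at most $u'$ with
probability at least $1/(u'+1)$. Now use
$t(1-t)\ge N^{-2}\ge4q^{-2}$, $b\ge1/q$, and $k+1,u'+1\le q$.
\end{proof}

The third lemma is the lower bound. With $\nu=N/\ell_0$ define
\begin{equation}\label{eq:E}
E_j=u_j\ln\frac{u_j}{\nu\ell_j}+\sum_{i=1}^j(u_{i-1}-u_i)
\ln\frac{u_{i-1}-u_i}{\nu(\beta_{i-1}-\beta_i)}.
\end{equation}
Then $E_0=0$, and $c_j=E_j-E_{j-1}$ is the number $c$ of
Lemma~\ref{lem:groups} for
\begin{equation}\label{eq:ab}
u=u_{j-1},\qquad u'=u_j,\qquad a=\frac{\ell_j}{\ell_{j-1}},\qquad
b=\frac{\beta_{j-1}-\beta_j}{\ell_{j-1}}.
\end{equation}

\begin{lemma}\label{lem:lower}
Assume the hypotheses of Lemma~\ref{lem:metric2}, and
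\begin{equation}\label{eq:cond}
(m_j-m_0)\ln2\ge E_j+12J\ln q\qquad(1\le j\le J).
\end{equation}
Then $\cN(G,r)\ge2^{m_0}(N+1)$ for some choice of
$\sigma_1,\dots,\sigma_J$.
\end{lemma}

\begin{proof}
Every ball of radius $r$ lies in the coset of $H$ containing its center.
So it suffices that no $N$ balls centered in $H$ cover $H$. Choose the
permutations independently and uniformly, and fix $y_1,\dots,y_N\in H$.

Let $V_j$ be the set of $x\in H$ such that $T_j(x+y_i)$ lies in
$G[\alpha_j,\beta_0]$ for every $i$, and in $F_j$ for at most $u_j$
indices $i$. Points of $V_J$ are uncovered, because $\alpha_J>p$. We aim
for
\begin{equation}\label{eq:V}
\omega(V_j)\ge2^{-m_0}e^{-E_j}q^{-9j-1}.
\end{equation}
For $j=0$ this follows from
$\omega(V_0)\ge2^{-m_0}-N\eta\ge2^{-m_0}/2$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$ and suppose that \eqref{eq:V}
holds for $j-1$. The set $V_{j-1}$ is a union of $m_j$-cells. By
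\eqref{eq:cond} their number $M$ satisfies
\begin{equation}\label{eq:mean}
Mq^{-8}e^{-c_j}\ge2^{m_j-m_0}e^{-E_j}q^{-9j}\ge q^3.
\end{equation}
In particular $M\ge q^3$. Select $\lceil M/q^3\rceil$ of these cells $Q$
so that the sets $Q+\{y_1,\dots,y_N\}$ are pairwise disjoint, and
examine them one after another.

For a selected $Q$, consider the at most $u_{j-1}$ indices $i$ for which
the cell $T_{j-1}(Q+y_i)$ lies in $F_{j-1}$. Group them according to
this cell, and reveal the images of these cells under $\sigma_j$. A
group is kept if its image lies in $F_j$, released if it lies in
$G[\beta_j,\beta_{j-1}]$, and lost otherwise. The cells of the remaining
indices lie in $G[\beta_{j-1},\beta_0]$ and do not move. So
$Q\subseteq V_j$ if no group is lost and at most $u_j$ indices are kept.

No cell is revealed twice. As $M\le q\eta2^{m_j}$, the total number of
revealed images is at most
\[
2MN/q^3\le\eta2^{m_j}/(2N).
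\]
Each of the two target sets, if nonempty, contains at least
$\eta2^{m_j}$ cells. Hence, whatever was revealed before, a group is
kept with probability at least $(1-\frac1{2N})a$ and released with
probability at least $(1-\frac1{2N})b$, with $a,b$ as in \eqref{eq:ab}.
Since $(1-\frac1{2N})^N\ge\frac12$, Lemma~\ref{lem:groups} shows that
each selected cell lies in $V_j$ with conditional probability at least
$q^{-5}e^{-c_j}$.

The number of such cells therefore stochastically dominates a binomial
variable of mean $\mu\ge Mq^{-8}e^{-c_j}$. By Chernoff's inequality and
\eqref{eq:mean}, it is below $\mu/2$ with probability at most
$e^{-\mu/8}\le e^{-q^2}$. Outside this event
$\omega(V_j)\ge q^{-9}e^{-c_j}\omega(V_{j-1})$, which gives \eqref{eq:V}
for $j$.

Thus $V_J$ is empty with probability at most $Je^{-q^2}$. It depends on
the centers only through their $m_J$-cells, and
\[
2^{N(m_J-m_0)}Je^{-q^2}\le2^{q^2/2}qe^{-q^2}<1.
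\]
So one choice of permutations works for all centers.
\end{proof}

It remains to choose the data.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $L=\ln n$ and $\delta=L^{-1/2}$. Implied constants depend only on
$C$, and $n$ is large in terms of $C$ and $A$. Taking
$\varepsilon=1/(\lambda L)$ in \eqref{eq:RV}, conditions (a) and (b)
give
\[
p\,\cU(v,r)\le\left(1+\frac1L+O(L^{-2})\right)
\bigl(n\ln(\kappa nL)+O(1)\bigr)=\Theta+O\left(\frac{n\ln L}L\right).
\]
This proves the upper bound.

For the lower bound put $\theta=\Theta-A\delta n$, so that
$nL\le\theta\le2nL$. Define $m_0$, the power of two $q$, and $N,J$ by
\[
np\le2^{-m_0}<2np,\qquad n^4\le q<2n^4,\qquad
N=\lfloor\theta2^{-m_0}/p\rfloor,\qquad J=\lceil L^2\rceil+2.
\]
Then $\eta$ is within a factor $2$ of $p/n^3$. By (a),
\[
v(r-4L/\lambda)<\eta<2^{-m_0}<v(r+2L/\lambda).
\]
Hence $m_0\ge0$ and $\Delta_0\le6L/\lambda$. As $r>L^2/\lambda$, we also
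get $2\Delta_0\le\varphi(\eta)$.

Write $\langle t\rangle$ for the least multiple of $\eta$ strictly
greater than $tp$, and set
\[
\begin{aligned}
I_1&=\bigl[\langle1-\delta\rangle,\ \langle1+5n/\theta\rangle\bigr],
&u_1&=6n,\\
I_j&=\Bigl[\Bigl\langle1-\delta\,\frac{J-j}{J-2}\Bigr\rangle,\
\langle1+L^{-2}\rangle\Bigr],&u_j&=n\qquad(2\le j\le J).
\end{aligned}
\]
These intervals are nested, $\alpha_J>p$, and
$\ell_{j-1}=(1+O(\delta))\ell_j$ for $j\ge2$. On $\varphi(I_1)$ we have
$v'=(1+O(\delta))\lambda p$, so
\begin{equation}\label{eq:Delta}
\lambda\Delta_{j-1}=(1+O(\delta))\,\ell_j/p\qquad(j\ge2).
\end{equation}
For $j\ge1$ let $m_j$ be the largest integer with
$2^{-m_j}\ge v(\Delta_{j-1})$. By (b),
\begin{equation}\label{eq:m}
(m_j-m_0)\ln2=n\ln\frac{\kappa n}{\lambda\Delta_{j-1}}+O(L).
\end{equation}
The $m_j$ are nondecreasing and $m_j-m_0$ has order $nL$ for $j\ge1$. So
the requirements on the data and the hypotheses of
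Lemma~\ref{lem:metric2} hold.

To check \eqref{eq:cond}, note that $\nu p=\theta+O(1/n)$, whence
\[
\nu(\beta_0-\beta_1)=N-\theta-5n+O(1),\qquad
\nu(\beta_1-\beta_2)=5n+O(n/L).
\]
In the sum in \eqref{eq:E}, the term $i=1$ is therefore
$\theta-n+O(\theta^2/N)=\theta-n+O(L)$, the term $i=2$ is $O(n/L)$, and
all later terms vanish.

For $j=1$ we use that $\nu\ell_1$ has order $n\sqrt L$. Then
\[
E_1=\theta-3n\ln L+O(n)\le nL-2n\ln L+O(n),
\]
whereas \eqref{eq:m} is at least $nL-n\ln L-O(n)$. For $j\ge2$ we have
\[
E_j=\theta-n+n\ln\frac{np}{\theta\ell_j}+O(n/L).
\]
Subtract this from \eqref{eq:m} and use \eqref{eq:Delta}. The length
$\ell_j$ cancels, and since $\theta\ge nL$,
\[
(m_j-m_0)\ln2-E_j=n\ln(\kappa\theta)+n-\theta+O(\delta n)
\ge A\delta n-O(\delta n).
\]
As $J\ln q=O(L^3)$, condition \eqref{eq:cond} holds for all $j$ if $A$
is large enough. Lemma~\ref{lem:lower} gives
$p\,\cN(G,r)\ge p\,2^{m_0}(N+1)>\theta$.
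\end{proof}

\section{Applications of Theorem~\ref{thm:sharp}}\label{sec:app}

\subsection{The ball volumes of the $n$-dimensional sphere}

The geodesic distance and the uniform measure on $S^n$ have the volume
function
\[
w_n(s)=\int_0^s\sin^{n-1}t\,dt\Big/\int_0^\pi\sin^{n-1}t\,dt,
\qquad0\le s\le\pi.
\]

\begin{corollary}\label{cor:sphere}
Fix $r_0<\pi/2$. Uniformly for $0<r\le r_0$, the largest covering
density at radius $r$ of a compact metric space with volume function
$w_n$ is
\[
n\ln n+n\ln\ln n+(1+\ln\cos r)\,n+O\bigl(n/\sqrt{\ln n}\bigr).
\]
The same holds if only compact abelian groups with translation invariant
metrics and Haar measure are admitted.
\end{corollary}

\begin{proof}
The function $v=2w_n$ is a convex volume function on $[0,\pi/2]$. The
derivative of $\sin^ns/(n\cos s)$ is $(1+\tan^2s/n)\sin^{n-1}s$. So, for
$s$ bounded away from $\pi/2$,
\[
\int_0^s\sin^{n-1}t\,dt=(1+O(1/n))\,\frac{\sin^ns}{n\cos s}.
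\]
Take $\lambda=n\cot r$ and $\kappa=\cos r$. Then
$\zeta=O(r(\ln n)^2/n)$ and $\lambda s/(\kappa n)=s/\sin r$, and the
displayed formula gives (a) and (b) with $C$ depending only on $r_0$.
The density bound from \eqref{eq:RV} involves only ratios of volumes, so
it is the same for $v$ and $w_n$. This proves the upper bound.

Let $d\le\pi/2$ be the metric from Theorem~\ref{thm:sharp}. On
$G\times\F_2$ let the distance between $(x,i)$ and $(y,j)$ be $d(x,y)$
if $i=j$, and $\pi-d(x,y)$ otherwise. The new triangle inequalities
follow from those for $d$ and from $d(x,y)+d(y,z)+d(z,x)\le2\pi$. Since
$w_n(\pi-s)=1-w_n(s)$, this group has volume function $w_n$ on all of
$[0,\pi]$. Its covering density at radius $r$ equals that of $G$.
\end{proof}

\subsection{The ball volumes of $n$-dimensional Euclidean space}

For $v(s)=s^n$ on $[0,1]$ and $r\le1/2$, conditions (a) and (b) hold
with $\lambda=n/r$ and $\kappa=1$. We obtain:

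\begin{corollary}\label{cor:euclid}
Uniformly for $0<r\le1/2$, the largest covering density at radius $r$ of
a compact metric space with volume function $s^n$ is
\[
n\ln n+n\ln\ln n+n+O\bigl(n/\sqrt{\ln n}\bigr).
\]
The same holds if only invariant metrics on $G$ are admitted.
\end{corollary}

\subsection{Comparison with normed spaces}

The balls of every norm on $\R^n$ have volume proportional to $s^n$. We
finish by showing that no norm reaches the density in
Corollary~\ref{cor:euclid}. Let $\vartheta(K)$ be the infimum of the
densities of coverings of $\R^n$ by translates of $K$.

\begin{theorem}\label{thm:norm}
Every centrally symmetric convex body $K\subseteq\R^n$ satisfies
\[
\vartheta(K)\le\theta+e^{n/2-\theta}(\theta+\sqrt n)^n
\qquad\text{for all }\theta>0.
\]
In particular,
$\vartheta(K)\le n\ln n+n\ln\ln n+n/2+O(n\ln\ln n/\ln n)$.
\end{theorem}

We count holes by their lowest corners, as Janson \cite{Janson} did for
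random coverings in fixed dimension. The factor $e^{n/2}$ corresponds to
the bound of Lutwak, Yang and Zhang \cite{LYZ} on the volume of the
projection body. What we add is a count which is uniform in the
dimension. We use Ball's volume ratio theorem \cite{Ball}: every convex
body $K=-K$ has a linear image of volume $1$ which contains the
Euclidean ball of radius $1/2$ about the origin.

\begin{proof}
By approximation from inside we may assume that $K=-K$ is a polytope,
and we put it in the position just described. Decomposing $K$ into cones
over its facets shows that its surface area $S$ is at most $2n$. The
cube $Q=[0,n^{-1/2}]^n$ lies in a translate of $K$. Let $\Pi$ be a
Poisson process of intensity $\theta$ on $\R^n$. We claim that
\begin{equation}\label{eq:cube}
\mathbb P(Q\not\subseteq\Pi+K)\le e^{n/2-\theta}(1+\theta/\sqrt n)^n.
\end{equation}

Fix a vector $\xi$ which is not in the span of any $n-1$ vectors taken
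from the facet normals of $K$ and the coordinate vectors $e_i$. If $Q$
is not covered, let $x$ minimize $\xi\cdot x$ on the compact set
$Q\setminus(\Pi+\operatorname{int}K)$. For each $y\in\Pi$ with
$x\in y+\partial K$ choose one facet of $K$ containing $x-y$, with outer
unit normal $u_y$. Points $z\in Q$ near $x$ with $u_y\cdot(z-x)\ge0$ for
all these $y$ belong to the same compact set. By the theorems of Farkas
and Carath\'eodory and the choice of $\xi$, the vector $\xi$ is a
positive combination of $n$ linearly independent vectors, each of which
is some $u_y$ or an inner normal of a facet of $Q$ through $x$.

Let $I\subseteq\{1,\dots,n\}$ have $k$ elements and let $\pi_I$ be the
projection onto these coordinates. Call facets $F_1,\dots,F_k$ of $K$,
with outer unit normals $u_1,\dots,u_k$, \emph{admissible} if the
vectors $\pi_Iu_j$ are linearly independent and $\pi_I\xi$ is a positive
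combination of them. In that case $\xi$ has a unique expansion in the
$u_j$ and the $e_i$ with $i\notin I$. The signs of the coefficients of
the $e_i$ determine inner normals of $Q$, and so a $k$-dimensional face
$Q'$. We have shown that if $Q$ is not covered, then for some $I$, some
admissible facets and some distinct $y_1,\dots,y_k\in\Pi$, the set
$Q'\cap\bigcap_j(y_j+F_j)$ is a single point outside
$\Pi+\operatorname{int}K$.

Fix $I$ and the facets. Use the multivariate Mecke formula
\cite[Theorem 4.4]{LP} and substitute $y_j=x-f_j$ with $x\in Q'$ and
$f_j\in F_j$. The expected number of such tuples $(y_1,\dots,y_k)$ is
\[
e^{-\theta}\theta^kn^{-k/2}\,|\det(\pi_Iu_1,\dots,\pi_Iu_k)|
\prod_{j=1}^k\operatorname{vol}_{n-1}(F_j).
\]
Among the $2^k$ tuples $(\pm F_1,\dots,\pm F_k)$ at most one is
admissible, and each configuration is counted in $k!$ orders. Now let
$u_1,u_2,\dots$ be independent facet normals, chosen with probability
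proportional to facet area. Summing gives
\[
\mathbb P(Q\not\subseteq\Pi+K)\le e^{-\theta}\sum_{k=0}^n\frac1{k!}
\left(\frac{\theta S}{2\sqrt n}\right)^k\sum_{|I|=k}
\mathbb E\,|\det(\pi_Iu_1,\dots,\pi_Iu_k)|.
\]
The matrix $\Sigma=\mathbb E\,u_1u_1^{\mathsf T}$ has trace $1$. The
square of the determinant has mean $k!\det(\Sigma_{ij})_{i,j\in I}$,
which is at most $k!\prod_{i\in I}\Sigma_{ii}$ by Hadamard's inequality.
Using Cauchy--Schwarz, $S\le2n$ and $n^k/k!\le e^n$, we bound the right
hand side by
\[
e^{n/2-\theta}\prod_{i=1}^n\bigl(1+\theta\sqrt{\Sigma_{ii}}\bigr).
\]
Since $\sum_i\sqrt{\Sigma_{ii}}\le\sqrt n$, the inequality of arithmetic
and geometric means gives \eqref{eq:cube}.

Take a large cube tiled by translates of $Q$. Cover it by the bodies
$y+K$, $y\in\Pi$, which meet it, and by one more translate for each tile
that is not yet covered. There are $n^{n/2}$ tiles per unit volume. As
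the cube grows, the expected number of translates per unit volume is
thus at most $\theta+e^{n/2-\theta}(\theta+\sqrt n)^n+o(1)$. Periodic
repetition proves the first assertion. For the second take
\[
\theta=n\ln n+n\ln\ln n+\frac n2+\frac{2n\ln\ln n}{\ln n},
\]
for which $e^{n/2-\theta}(\theta+\sqrt n)^n\le1$ when $n$ is large.
\end{proof}

\end{document}
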